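\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\pend}{\hfill $\square$ \smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}

\title{Fixed point characterizations of M-quantiles:\\ existence, best constants and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

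\begin{document}

\maketitle

\begin{abstract}
An expectile is the fixed point of a map $x \mapsto \E g(x,X)$ which is a contraction uniformly in the distribution of $X$. We determine which M-quantiles are, on every bounded range of data, a coordinate of such a fixed point when finitely many auxiliary variables and any norm are admitted. We also find the best contraction constant over bounded ranges. It is $J/(J+2m)$, where $J$ is the largest jump of the derivative of the influence function and $m$ is the least slope of the estimating equation at a root. For the $\alpha$-expectile, it is $\abs{2\alpha-1}$ in every dimension. A quantile of data on $N$ given points can be read off from such a fixed point in dimension $k$ if and only if $N \leq 2^k$. On an infinite range, neither quantiles nor expected shortfall can be obtained in any finite dimension.
\end{abstract}

\section{Introduction}

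Quantiles and the expectiles of Newey and Powell \cite{NP} are the best known M-quantiles \cite{BC}, a family of statistical parameters which also supplies risk measures \cite{BKMR}. Newton type methods for expectiles are studied in \cite{DSU}. Ha, Hamel and Kostner \cite{HHK} showed that the $\alpha$-expectile of $X$ solves an equation $x = \E g(x,X)$ whose right hand side is a contraction, with a constant independent of the distribution of $X$. They asked whether other M-quantiles can be treated in this way, whether quantiles have a useful fixed point characterization, and whether such characterizations can serve for backtesting.

An answer confined to scalar equations would be incomplete. Expected shortfall, for instance, is not elicitable, but becomes so when a quantile is added \cite{FZ}. We therefore let $x$ range over $\R^k$, with $k$ and the norm free. With $\psi$ denoting the influence function which defines the M-quantile, the results are as follows.

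-- A contraction with the M-quantile as a coordinate of its fixed point exists on every bounded range if and only if $\psi$ is locally Lipschitz and satisfies an explicit nondegeneracy condition. The same condition governs the existence of a smooth, strongly convex score and of a Lipschitz backtest which measures the size of the forecast error (Theorem \ref{ThmExistence}).

-- Under this condition, the best constant over all bounded ranges is $J/(J+2m)$ (Theorem \ref{ThmConstant}). It is zero if $\psi$ is continuously differentiable. For expectiles it is $\abs{2\alpha-1}$, and no choice of auxiliary variables, norm or final transformation lowers it.

-- Quantiles on a range of $N$ points need exactly $\lceil \log_2 N \rceil$ dimensions (Theorem \ref{ThmQuantile}). The lower bound holds for all continuous equations with a unique, continuously varying solution. It extends to every spectral risk measure except the mean.

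To our knowledge these results are new. The closest theory is that of elicitation and identification complexity \cite{FK, Jia}, which counts auxiliary variables. In that count quantiles and expectiles are alike: where they are unique, one variable suffices. Several of our tools come from there. Lemma \ref{LemSpan} (a) is a finite form of Osband's principle \cite{DFZ, FZ}, and the reweighting in Lemma \ref{LemScalar} follows an idea used for convex scores in \cite{FF}. The construction for Theorem \ref{ThmConstant} modifies the classical chord method \cite{OR}, and the one for Theorem \ref{ThmQuantile} encodes bisection. The main new step is Proposition \ref{PropKey}, an inequality for the jumps of $\psi'$ in which the dimension does not appear.

\section{Fixed point characterizations of univariate M-quantiles}

\subsection{Equations with auxiliary variables}

Throughout, $\psi \colon \R \to \R$ is nondecreasing, negative on $(-\infty,0)$ and positive on $(0,\infty)$, and $\Psi(r) = \int_0^r \psi$. For $Y \subseteq \R$, let $\cP(Y)$ be the set of finitely supported distributions on $Y$. For a finitely supported signed measure $H$ and a function $V(x,y)$, write
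\[
h_H(t) = \sum_y \psi(t-y) H(\{y\}), \qquad V(x,H) = \sum_y V(x,y) H(\{y\}).
\]
An M-quantile of $X \sim F$ is a minimizer of $t \mapsto \E\Psi(t-X)$, i.e., a number $t$ with $h_F(t-) \leq 0 \leq h_F(t+)$. It lies in the convex hull of $\supp F$. For $0 < \alpha < 1$, the choices
\[
\psi(r) = \One_{r \geq 0} - \alpha \qquad \text{and} \qquad \psi(r) = (1-\alpha) r_+ - \alpha r_-
\]
give the $\alpha$-quantiles and the $\alpha$-expectile. All intervals below have positive length. The lower bounds use only finitely supported distributions, while the constructions work for all distributions on the given bounded range.

\begin{definition}
A contraction scheme on $Y$ with dimension $k$ and constant $c<1$ consists of a norm on $\R^k$ and a function $g \colon \R^k \times Y \to \R^k$, Borel in $y$, such that $\varphi_F(x) = \E g(x,X)$, $X \sim F$, is $c$-Lipschitz for every $F \in \cP(Y)$.
\end{definition}

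Equivalently, every $g(\cdot,y)$ is $c$-Lipschitz. The lower bounds will be proved for a larger class of equations.

\begin{definition}
An identification system on $Y$ with dimension $k$ consists of a metric space $(\cX,\varrho)$ and a function $V \colon \cX \times Y \to \R^k$, continuous in $x$ and Borel in $y$, with two properties: the equation $V(x,F)=0$ has exactly one solution $x_F$ for every $F \in \cP(Y)$, and $F \mapsto x_F$ is continuous on $\cP(Z)$ for every finite $Z \subseteq Y$.

The system is stable if there are a norm on $\R^k$ and constants $A, B$ such that every $V(\cdot,y)$ is $B$-Lipschitz and
\begin{equation}
\label{EqStable}
\varrho(x,x_F) \leq A \norm{V(x,F)} \quad \text{for all } x \in \cX,\ F \in \cP(Y).
\end{equation}
In this case, $\Theta$ denotes a common Lipschitz constant of the functions $V(\cdot,y) - V(\cdot,y')$, $y,y' \in Y$.
\end{definition}

One can always take $\Theta = 2B$. Inequality \eqref{EqStable} gives $\varrho(x_F,x_G) \leq A\norm{V(x_F,G-F)}$, so it implies the required continuity of $x_F$. By Banach's theorem, a contraction scheme is a stable system with
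\begin{equation}
\label{EqSchemeSystem}
V(x,y) = x - g(x,y), \qquad A = \frac{1}{1-c}, \qquad \Theta = 2c.
\end{equation}

A system \emph{determines} the M-quantile if there is a function $\ell \colon \cX \to \R$, the \emph{read-out}, such that $\ell(x_F)$ is an M-quantile of $F$ for all $F \in \cP(Y)$. The same words are used for other parameters. No regularity of $\ell$ is assumed unless it is stated.

\begin{lemma}
\label{LemSign}
Let a system determine the M-quantile, or the parameter $\E X + b \min_t \E\Psi(t-X)$ for some $b>0$. Then
\begin{equation}
\label{EqSign}
x_F = x_G \;\Rightarrow\; h_F(t) h_G(t) \geq 0 \text{ whenever $h_F$ and $h_G$ are continuous at $t$.}
\end{equation}
\end{lemma}

{\sc Proof.} Let $x_F=x_G$. In the first case, $F$ and $G$ share an M-quantile. In the second case, all mixtures of $F$ and $G$ have the solution $x_F$, so the minimal loss is affine along their segment. A minimizer for $(F+G)/2$ is then a minimizer for both. Finally, a common M-quantile $s$ excludes $h_F(t) > 0 > h_G(t)$, since these inequalities imply $s<t$ and $s>t$, respectively. \pend

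The second parameter in the lemma has the form of an optimized certainty equivalent \cite{BT}. For quantiles and $b = 1/(1-\alpha)$ it is the expected shortfall.

Call $(F,t)$ a \emph{root pair} if $F \neq \delta_t$, $h_F(t)=0$ and $h_F$ is continuous at $t$. By monotonicity, every $\psi(\cdot-y)$ with $y \in \supp F$ is then continuous at $t$. Define the rank
\[
\rk F = \dim \operatorname{span} \{ V(x_F,y) \mid y \in \supp F \} \leq k.
\]

\begin{lemma}
\label{LemSpan}
Let a system satisfy \eqref{EqSign}, and let $(F,t)$ be a root pair.

(a) There is a linear functional $a$ on $\R^k$ with $\psi(t-y) = aV(x_F,y)$ for all $y \in \supp F$. We say that $a$ represents $(F,t)$. In particular, $\rk F \geq 1$.

(b) Let $y \in Y$, and let $(F_n,t_n) \to (F,t)$ be root pairs with $\supp F_n = \supp F \cup \{y\}$ and $\rk F_n \leq \rk F$. If $a$ represents $(F,t)$, then $\psi(t_n-y) \to aV(x_F,y)$.
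\end{lemma}

{\sc Proof.} (a) Let $H$ be a signed measure on $\supp F$ with $V(x_F,H)=0$. For small $\varepsilon>0$, the normalizations of $F \pm \varepsilon H$ are distributions with the solution $x_F$. Hence \eqref{EqSign} forces $h_H(t)=0$, and the claim follows by linear algebra.

(b) Choose $y_1,\ldots,y_p \in \supp F$, $p = \rk F$, such that the vectors $V(x_F,y_i)$ are independent. For large $n$, the vectors $V(x_{F_n},y_i)$ are independent as well. The rank assumption gives $V(x_{F_n},y) = \sum_i \beta_i^n V(x_{F_n},y_i)$. The coefficients converge to numbers $\beta_i$ with $V(x_F,y) = \sum_i \beta_i V(x_F,y_i)$. Part (a), applied to $(F_n,t_n)$, yields
\[
\psi(t_n-y) = \sum_i \beta_i^n \psi(t_n-y_i) \to \sum_i \beta_i \psi(t-y_i) = aV(x_F,y).
\]
\pend

For $r \in \R$, let $\omega(r) \in [0,\infty]$ be the limit, as $\delta \downarrow 0$, of the diameter of the set of difference quotients of $\psi$ on $(r-\delta,r+\delta)$. It is finite exactly if $\psi$ is Lipschitz near $r$, and then it is the essential oscillation of $\psi'$ at $r$. At an ordinary kink, $\omega(r) = \abs{\psi'(r+)-\psi'(r-)}$.

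Let $D$ be the set of points at which $\psi$ has a finite derivative and $\psi'$ is approximately continuous. Its complement is a Lebesgue null set. A root pair $(F,t)$ is \emph{regular} if $t-y \in D$ for all $y \in \supp F$.

\begin{proposition}
\label{PropKey}
Let a stable system on an interval $I$ satisfy \eqref{EqSign}. If $(F,t)$ is a regular root pair and $t-r_0$ is an interior point of $I$, then
\[
\omega(r_0) \leq A\,\Theta\, h_F'(t).
\]
\end{proposition}

{\sc Proof.} Fix $w > h_F'(t)$. Let $\cO$ be the set of regular root pairs $(G,s)$ with $G \in \cP(I)$, $h_G'(s)<w$ and $s-r_0$ in the interior of $I$. It suffices to show $\omega(r_0) \leq A\Theta w$. We may thus replace $(F,t)$ by a pair whose rank $p$ is maximal in $\cO$.

\emph{Step 1: representations extend beyond the support.} Let $(G,s) \in \cO$ have rank $p$ and be represented by $a$. We claim that
\begin{equation}
\label{EqGlobalRep}
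\psi(s-y) = aV(x_G,y) \quad \text{for all $y \in I$ such that $\psi$ is continuous at $s-y$.}
\end{equation}
Let $y \notin \supp G$. By approximate continuity there are $s_n \to s$ with $h_G'(s_n) \to h_G'(s)$ and $s_n - z \in D$ for all $z \in \supp G \cup \{y\}$. Choose $\varepsilon_n>0$ with $\varepsilon_n(1+\psi'(s_n-y)) \to 0$, fix an atom $z \neq s$ of $G$, and put
\[
\theta_n = -\frac{h_G(s_n) + \varepsilon_n \psi(s_n-y)}{\psi(s_n-z)}.
\]
Then $\theta_n \to 0$. For large $n$, the normalization $G_n$ of $G + \varepsilon_n\delta_y + \theta_n\delta_z$ is a distribution with $h_{G_n}(s_n)=0$. Since $\psi'(s_n-z) \leq h_G'(s_n)/G(\{z\})$, one has $h_{G_n}'(s_n) \to h_G'(s)$. Thus $(G_n,s_n) \in \cO$ and $\rk G_n \leq p$ for large $n$. Lemma \ref{LemSpan} (b) proves \eqref{EqGlobalRep}.

\emph{Step 2: moving the root with the least change of the solution.} Let $E$ be the span of the vectors $V(x_F,y)$, $y \in \supp F$. By the Hahn--Banach theorem, $(F,t)$ is represented by a functional $a$ whose norm $\nu>0$ equals the norm of its restriction to $E$. Hence there is a signed measure $H$ on $\supp F$ with
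\[
\norm{V(x_F,H)} = 1, \qquad h_H(t) = aV(x_F,H) = \nu.
\]
After subtracting a multiple of $F$, we may assume that $H$ has total mass zero. For $s$ near $t$, put
\[
\varepsilon(s) = -h_F(s)/h_H(s), \qquad F_s = F + \varepsilon(s)H, \qquad x_s = x_{F_s}.
\]
Then $\varepsilon(s) \to 0$ as $s \to t$, the distribution $F_s$ has the same support as $F$, and $h_{F_s}(s)=0$.

For $s,s'$ near $t$, write $\Delta = \abs{h_F(s)-h_F(s')}$. The symbols $O$ and $o$ refer to $s,s' \to t$. Monotonicity gives $\abs{\psi(s-y)-\psi(s'-y)} \leq \Delta/F(\{y\})$ for $y \in \supp F$. Therefore $h_H(s)-h_H(s') = O(\Delta)$ and $\abs{\varepsilon(s)-\varepsilon(s')} \leq (1/\nu+o(1))\Delta$. From \eqref{EqStable} one obtains
\begin{equation}
\label{EqSpeed}
\varrho(x_s,x_{s'}) \leq A\abs{\varepsilon(s)-\varepsilon(s')}\norm{V(x_s,H)} \leq (A/\nu + o(1))\Delta.
\end{equation}

Choose atoms $y_1,\ldots,y_p$ of $F$ such that the vectors $V(x_F,y_i)$ form a basis of $E$, and complete it by $e_{p+1},\ldots,e_k$ to a basis of $\R^k$. For $s$ near $t$, define a functional $a_s$ by
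\[
a_sV(x_s,y_i) = \psi(s-y_i) \quad (i \leq p), \qquad a_se_j = ae_j \quad (j>p).
\]
This linear system is nonsingular at $s=t$, and its data change by $O(\Delta)$ between $s$ and $s'$. Consequently, $a_s \to a$ and $\norm{a_s-a_{s'}} \leq C\Delta$ for some $C>0$.

Choose $w'$ with $h_F'(t)<w'<w$. Let $\Sigma$ consist of those $s$ in a small neighborhood of $t$ for which $s-y \in D$ for all $y \in \supp F$ and $h_F'(s)<w'$. This set has density one at $t$. If the neighborhood is small enough, then $(F_s,s) \in \cO$ for all $s \in \Sigma$, since the ratios of the weights of $F_s$ and $F$ tend to one. Hence $\rk F_s = p$, the vectors $V(x_s,y_i)$ span all $V(x_s,y)$ with $y \in \supp F$, and $a_s$ represents $(F_s,s)$. Thus \eqref{EqGlobalRep} holds for $a_s$.

For $y,y' \in I$, put $U = V(\cdot,y)-V(\cdot,y')$. By \eqref{EqSpeed}, uniformly in $y,y'$,
\begin{align*}
\abs{a_sU(x_s)-a_{s'}U(x_{s'})}
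 &\leq \norm{a_s}\Theta\,\varrho(x_s,x_{s'}) + C\Delta\norm{U(x_{s'})} \\
 &\leq \big(A\Theta + C\norm{U(x_F)} + o(1)\big)\Delta.
\end{align*}
Fix $\eta>0$ and shrink the neighborhood once more. For $s,s' \in \Sigma$ it follows that
\begin{multline}
\label{EqFourPoint}
\abs{\psi(s-y)-\psi(s'-y)-\psi(s-y')+\psi(s'-y')} \\
\leq \big(A\Theta+\eta+C\norm{V(x_F,y)-V(x_F,y')}\big)\abs{h_F(s)-h_F(s')},
\end{multline}
provided that $\psi$ is continuous at the four arguments.

\emph{Step 3: removing the last term in the bracket.} Split $\R^k$ into countably many Borel sets of diameter at most $\eta/C$. This yields a measurable set $Z \subseteq \Sigma-r_0$ of positive measure on which $V(x_F,\cdot)$ varies by at most $\eta/C$. Translation is continuous in $L^1$, so there is an open interval $Q$ containing $r_0$ such that $\Sigma \cap (Z+r) \cap (Z+r')$ has positive measure for all $r,r' \in Q$.

Take any $r \in Q$ and $r' \in Q \cap D$. In this intersection, pick a density point $s_0$ of $\Sigma$, and put $y=s_0-r$, $y'=s_0-r'$. For small $u>0$, there are $u_\pm \geq u$ with $u_\pm/u \to 1$ as $u \downarrow 0$ such that \eqref{EqFourPoint} applies to $s=s_0+u_+$ and $s'=s_0-u_-$. Here we use that $\psi$ has only countably many discontinuities. Monotonicity and $h_F'(s_0)<w$ give
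\[
\limsup_{u \downarrow 0}\frac{\psi(r+u)-\psi(r-u)}{2u} \leq \psi'(r') + (A\Theta+2\eta)w.
\]
This holds for every $r \in Q$. Thus the Dini derivatives of the monotone function $\psi$ are bounded on $Q$, and $\psi$ is Lipschitz there. The same inequality shows $\psi'(r)-\psi'(r') \leq (A\Theta+2\eta)w$ for $r,r' \in Q \cap D$. Hence $\omega(r_0) \leq (A\Theta+2\eta)w$, and $\eta$ was arbitrary. \pend

\subsection{Existence and the best contraction constant}

Let $r<0<s$ belong to $D$. There is exactly one distribution $F$ on $\{t-r,t-s\}$ with $h_F(t)=0$, and its slope $h_F'(t)$ is
\[
W(r,s) = \frac{\psi(s)\psi'(r)-\psi(r)\psi'(s)}{\psi(s)-\psi(r)},
\]
a convex combination of $\psi'(r)$ and $\psi'(s)$. For $L>0$, define
\[
J_L = \sup_{\abs{r}<L}\omega(r), \qquad
m_L = \operatorname*{ess\,inf}_{-L<r<0<s<L} W(r,s), \qquad
\gamma_L = \frac{J_L}{J_L+2m_L}.
\]
The last quotient is read as $0$ if $J_L=0$ and as $1$ if $J_L=\infty$. Put $J=\sup_L J_L$ and $m=\inf_L m_L$. Then $\gamma_L$ increases to $J/(J+2m)$, with the same conventions.

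Apply Proposition \ref{PropKey} to these two-point distributions, with $t$ the midpoint of $I$. It shows that a stable system with \eqref{EqSign} on an interval of length $2L$ satisfies
\begin{equation}
\label{EqJm}
J_L \leq A\,\Theta\, m_L.
\end{equation}

\begin{lemma}
\label{LemScalar}
Let $J_L<\infty$ and $m_L>0$. There is $\lambda \in \R$ with
\begin{equation}
\label{EqLambda}
\psi'+\lambda\psi \geq m_L \quad \text{a.e.\ on } (-L,L).
\end{equation}
On every compact interval $I$ of length $\abs{I}<L$, the M-quantile is unique and is the fixed point of a one-dimensional contraction scheme.
\end{lemma}

{\sc Proof.} The inequality $W(r,s) \geq m_L$ is equivalent to
\[
\frac{m_L-\psi'(s)}{\psi(s)} \leq \frac{\psi'(r)-m_L}{\abs{\psi(r)}}.
\]
Any $\lambda$ between the essential supremum of the left side and the essential infimum of the right side satisfies \eqref{EqLambda}. Since $\psi$ is Lipschitz on $[-\abs{I},\abs{I}]$, the slopes of $t \mapsto e^{\lambda t}\psi(t-y)$ on $I$ lie between two positive constants, uniformly in $y \in I$. Let $\pi$ be the projection of $\R$ onto $I$. For small $\theta>0$,
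\[
g_0(t,y) = \pi(t)-\theta e^{\lambda\pi(t)}\psi(\pi(t)-y)
\]
is a contraction scheme. Every M-quantile of $F$ is a zero of $h_F$ in $I$, hence equals the unique fixed point. \pend

\begin{theorem}
\label{ThmExistence}
The following statements are equivalent, where each of (a)--(d) is required on every compact interval $I$, with functions and constants that may depend on $I$.

(a) There is a one-dimensional contraction scheme whose fixed point is an M-quantile for every $F \in \cP(I)$.

(b) There is a score $S \colon \R \times I \to \R$, Borel in $y$ and differentiable in $t$, such that all slopes of the functions $\partial_tS(\cdot,y)$ lie between two positive constants and the minimizer of $S(\cdot,F)$ is an M-quantile for every $F \in \cP(I)$.

(c) There are $g \colon \R^k \times I \to \R^k$, Borel in $y$ and uniformly Lipschitz in $x$, and constants $C$ and $c<1$ with the following property. For every $F \in \cP(I)$ there is a point $x_F$, whose first coordinate is an M-quantile, such that $\norm{\varphi_F^n(x)-x_F} \leq Cc^n\norm{x-x_F}$ for all $x$ and $n$.

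(d) Some stable system determines the M-quantile with a Lipschitz read-out.

(e) The function $\psi$ is locally Lipschitz, and $m_L>0$ for all $L>0$.
\end{theorem}

{\sc Proof.} Lemma \ref{LemScalar} shows (e) $\Rightarrow$ (a). For (a) $\Rightarrow$ (b), take $S(t,y)=\int_0^t(s-g(s,y))\,ds$. For (b) $\Rightarrow$ (c), take $g=t-\theta\,\partial_tS$ with small $\theta>0$.

(c) $\Rightarrow$ (d). The estimate at $x=x_F$ shows $\varphi_F(x_F)=x_F$. Choose $n \geq 1$ with $Cc^n \leq 1/2$, and let $\Lambda$ be a Lipschitz constant of $g$. Then
\[
\norm{x-x_F} \leq 2\norm{x-\varphi_F^n(x)} \leq 2(1+\Lambda+\ldots+\Lambda^{n-1})\norm{x-\varphi_F(x)},
\]
so $V=x-g$ is a stable system.

(d) $\Rightarrow$ (e). By \eqref{EqJm}, all $J_L$ are finite, so $\psi$ is locally Lipschitz. Suppose $m_L=0$ for some $L$. The same then holds for all larger $L$, and \eqref{EqJm} gives $\omega \equiv 0$. Thus $\psi$ is continuously differentiable. A limit of two-point distributions provides $F \in \cP([-L,L])$ with $h_F(0)=h_F'(0)=0$.

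Take a system on $[-L,L]$ as in (d), and put $t=\ell(x_F)$. Either $t=0$, or $h_F$ vanishes between $0$ and $t$. In both cases $h_F(t)=h_F'(t)=0$. For $y \in [-L,L]$ with $y \neq t$, let $t_\varepsilon$ be the read-out for $(1-\varepsilon)F+\varepsilon\delta_y$. Stability gives $t_\varepsilon=t+O(\varepsilon)$, and therefore
\[
0 = (1-\varepsilon)h_F(t_\varepsilon)+\varepsilon\psi(t_\varepsilon-y) = \varepsilon\psi(t-y)+o(\varepsilon).
\]
This contradicts $\psi(t-y) \neq 0$. \pend

So auxiliary variables add no further M-quantiles as coordinates of fixed points. They can, however, improve the constant, and the next theorem says by how much.

\begin{theorem}
\label{ThmConstant}
Let $I$ be a compact interval.

(a) Every contraction scheme on $I$ which determines the M-quantile has constant $c \geq \gamma_{\abs{I}/2}$, whatever its dimension, norm and read-out.

(b) Let $L>\abs{I}$, $J_L<\infty$ and $m_L>0$. For every $c \in (\gamma_L,1)$, there is a contraction scheme on $I$ with constant $c$ in the Euclidean norm whose fixed point has the M-quantile as its first coordinate.

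Consequently, under the conditions of Theorem \ref{ThmExistence}, the infimum $c(I)$ of the constants of all schemes on $I$ which determine the M-quantile satisfies
\[
\sup_I c(I) = \frac{J}{J+2m}.
\]
\end{theorem}

{\sc Proof.} (a) By Lemma \ref{LemSign}, \eqref{EqSchemeSystem} and \eqref{EqJm}, one has $J_L \leq 2c\,m_L/(1-c)$ for $L=\abs{I}/2$. This gives $c \geq \gamma_L$.

(b) Choose $d>J_L/2$ with $d/(d+m_L)<c$. Near each point of $(-L,L)$, the function $\psi'$ is a.e.\ within $d$ of a constant. A partition of unity yields a smooth $M_0$ with $\abs{\psi'-M_0} \leq d$ a.e.\ on $(-L,L)$. Put
\[
M = \max\{M_0,\; m_L+d-\lambda\psi\}.
\]
By \eqref{EqLambda}, one still has $\abs{\psi'-M} \leq d$ a.e. Moreover, the M-quantile $T$ of any $X$ with values in $I$ satisfies
\begin{equation}
\label{EqMeanSlope}
\E M(T-X) \geq m_L+d-\lambda\,\E\psi(T-X) = m_L+d.
\end{equation}
Fix $L' \in (\abs{I},L)$ and a Lipschitz constant $K$ of $M$ on $[-L',L']$. Choose $0<\eta<L'-\abs{I}$ so small that
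\[
v_0 := m_L+d-K\eta>0, \qquad c_1 := (d+K\eta)/v_0<c.
\]

Take $g_0$ and $\pi$ from Lemma \ref{LemScalar}, and fix $\tau_0 \in I$. There is $n \geq 1$ such that $n$ steps of that scheme lead from $\tau_0$ to within $\eta$ of $T$, for all distributions on $I$. Consider the following equations for $(t,v,\tau_n,\ldots,\tau_1) \in \R^{n+2}$:
\begin{align*}
t &= \E\left[\pi(\tau_n)-\frac{\psi(\pi(\tau_n)+u-X)-uM(\pi(\tau_n)-X)}{\max\{v,v_0\}}\right], \\
v &= \E M(\pi(\tau_n)-X), \\
\tau_j &= \E g_0(\tau_{j-1},X), \qquad j=n,\ldots,1,
\end{align*}
where $u$ is the projection of $t-\pi(\tau_n)$ onto $[-\eta,\eta]$.

The last $n+1$ equations have a unique solution. It satisfies $\abs{\pi(\tau_n)-T} \leq \eta$, and $v \geq v_0$ by \eqref{EqMeanSlope}. For $t=T$ one has $u=T-\pi(\tau_n)$, and the right side of the first equation equals $\pi(\tau_n)+u=T$. Thus there is a fixed point with first coordinate $T$.

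All integrands are Lipschitz in the variables, uniformly in the value $y \in I$ of $X$. The first one is $c_1$-Lipschitz in $t$, because
\[
\abs{\psi'(\pi(\tau_n)+u-y)-M(\pi(\tau_n)-y)} \leq d+K\eta \quad \text{for a.e.\ } u \in [-\eta,\eta].
\]
Each of the others depends only on later coordinates. Multiply the $i$-th coordinate by $R^{i-1}$. As $R \to \infty$, the matrix of coordinatewise Lipschitz bounds tends to $\operatorname{diag}(c_1,0,\ldots,0)$. For large $R$, the rescaled map is therefore a Euclidean contraction with constant $c$. \pend

\begin{corollary}
\label{CorExpectile}
Every contraction scheme which determines the $\alpha$-expectile on some interval has constant at least $\abs{2\alpha-1}$. This value is attained, for all integrable $X$, by
\begin{equation}
\label{EqSymmetric}
x \mapsto \E X+(2\alpha-1)\,\E\abs{X-x}.
\end{equation}
\end{corollary}

{\sc Proof.} For every $L$ one has $J_L=\abs{2\alpha-1}$ and $m_L=\min\{\alpha,1-\alpha\}$, so $J_L+2m_L=1$. The map \eqref{EqSymmetric} equals $x-2\E\psi(x-X)$. \pend

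The map \eqref{EqSymmetric} is a gradient step with the classical optimal step size; the one-sided map in \cite{HHK} has constant $\abs{2\alpha-1}/\max\{\alpha,1-\alpha\}$. What is new is that \eqref{EqSymmetric} cannot be improved in any dimension. The obstacle is the kink of $\psi$. If it is rounded off, however slightly, so that $\psi'$ is continuous and positive, then arbitrarily small constants are available on every bounded range.

For an unbounded range, the scalar case can be settled completely.

\begin{proposition}
\label{PropLine}
Let $\underline{s}$ and $\overline{s}$ be the infimum and the supremum of the difference quotients of $\psi$. A one-dimensional contraction scheme on $\R$ whose fixed point is an M-quantile exists if and only if $0<\underline{s} \leq \overline{s}<\infty$. The best constant is then $(\overline{s}-\underline{s})/(\overline{s}+\underline{s})$.
\end{proposition}

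{\sc Proof.} Sufficiency follows with $g(t,y)=t-2\psi(t-y)/(\overline{s}+\underline{s})$. Conversely, take a scheme with constant $c$ and put $V=t-g$. By Theorem \ref{ThmExistence} and Lemma \ref{LemScalar}, $\psi$ is continuous and M-quantiles are unique. One- and two-point distributions with root $t$ show that $V(t,y)=\beta(t)\psi(t-y)$ for all $y$. The function $\beta$ is continuous, and $\beta(t)\psi(1)=V(t,t-1) \in [1-c,1+c]$. For $r<r'$,
\[
1-c \leq \frac{\beta(y+r')\psi(r')-\beta(y+r)\psi(r)}{r'-r} \leq 1+c.
\]
Average over $y \in [0,n]$. Along a subsequence, the averages of $\beta(y+r)$ converge to a number $\bar\beta>0$ which does not depend on $r$. Hence $1-c \leq \bar\beta\underline{s} \leq \bar\beta\overline{s} \leq 1+c$. \pend

For the usual asymmetric M-quantiles, the same criterion holds in all dimensions.

\begin{corollary}
Let $\alpha \neq 1/2$ and $\psi(r)=\abs{\One_{r>0}-\alpha}\psi_0(r)$, where $\psi_0$ is odd, and positive, nondecreasing and concave on $(0,\infty)$. Some contraction scheme on $\R$ determines the M-quantile if and only if all slopes of $\psi_0$ lie between two positive constants. In particular, there is no such scheme if $\psi_0$ is bounded.
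\end{corollary}

{\sc Proof.} Sufficiency is contained in Proposition \ref{PropLine}. If a scheme exists, then $\omega(0)<\infty$ by \eqref{EqJm}. By concavity, $\psi_0$ is Lipschitz and $\omega(0)=\abs{2\alpha-1}\psi_0'(0+)>0$. Proposition \ref{PropKey} gives $\omega(0) \leq A\Theta W(-s,s)=2\alpha(1-\alpha)A\Theta\,\psi_0'(s)$ for a.e.\ $s>0$. \pend

\begin{example}
(a) For the $L^p$-quantiles, $\psi(r)=(1-\alpha)r_+^{p-1}-\alpha r_-^{p-1}$ with $p>1$, the conditions of Theorem \ref{ThmExistence} hold only for $p=2$. If $p<2$, then $\omega(0)=\infty$, so no stable system on any interval determines the M-quantile. If $p>2$, then $m_L=0$. In this case the Lipschitz assumption on the read-out matters: for $p=4$ and $\alpha=1/2$, the M-quantile is a function of the first three moments.

(b) For Huber's function $\psi(r)=(1-\alpha)\min\{r_+,b\}-\alpha\min\{r_-,b\}$, one has $J_L>0=m_L$ for $L>b$. No stable system on an interval longer than $2b$ determines the M-quantile, even for $\alpha=1/2$.

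(c) Let $\psi$ be continuous and piecewise linear, with slope $1$ on $(-\infty,0)$ and successive slopes $2,3,\ldots,n$ on $(0,\infty)$. Then $J_L=m_L=1$, so $c(I)=1/3$ on every compact interval. For a scalar scheme whose fixed point is the M-quantile, the identity $V=\beta\psi$ at the midpoint of $I$ gives $(1+c)/(1-c) \geq \psi(s)/s$ with $s=\abs{I}/2$. As $I$ grows, this lower bound for $c$ tends to $(n-1)/(n+1)$.
\end{example}

\begin{remark}
A stable system is a backtest which measures the size of an error, an idea related to the sharp backtests of \cite{AS}. For a forecast $x$, the observable quantity $V(x,X)$ is an unbiased estimate of $V(x,F)$, and
\[
A^{-1}\varrho(x,x_F) \leq \norm{V(x,F)} \leq B\,\varrho(x,x_F).
\]
By Theorem \ref{ThmExistence}, an M-quantile has such a backtest with Lipschitz read-out on all bounded ranges exactly if it has a contraction there. By \eqref{EqJm}, the ratio $AB$ of the two bounds is at least $(\kappa-1)/2$ for the expectile, where $\kappa=\max\{\alpha,1-\alpha\}/\min\{\alpha,1-\alpha\}$. The choice $V(t,y)=\psi(t-y)$ gives $AB=\kappa$. For quantiles and expected shortfall, \eqref{EqJm} excludes stable systems on any interval. Their usual identification functions \cite{FZ} are discontinuous in the forecast, so there is no conflict.
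\end{remark}

\subsection{Fixed point characterizations for quantiles of discrete data}

On a finite range, quantiles do have contraction schemes. The least dimension can be found exactly, and the lower bound does not need stability. We identify $F$ with its distribution function.

\begin{theorem}
\label{ThmQuantile}
Let $0<\alpha<1$, $k \geq 1$ and $Y=\{z_1<\ldots<z_N\}$ with $N \geq 2$. The following are equivalent.

(a) $N \leq 2^k$.

(b) For every $c \in (0,1)$, some contraction scheme on $Y$ with dimension $k$ and constant $c$ determines the $\alpha$-quantile.

(c) Some identification system on $Y$ with dimension $k$ determines the $\alpha$-quantile.
\end{theorem}

{\sc Proof.} (a) $\Rightarrow$ (b). Enlarge $Y$ so that $N=2^k$. Define blocks $Y_\sigma$ for words $\sigma$ in the signs $+,-$ as follows. Start with $Y_\emptyset=Y$. If $\sigma$ has length less than $k$, let $Y_{\sigma+}$ be the lower and $Y_{\sigma-}$ the upper half of $Y_\sigma$, and put $t_\sigma=\max Y_{\sigma+}$. Set
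\[
g_1(x,y)=\One_{y \leq t_\emptyset}-\alpha, \qquad
g_j(x,y)=c\,\Big(\min_{i<j}\abs{x_i}\Big)\big(\One_{y \leq t_\sigma}-\alpha\big), \quad j=2,\ldots,k,
\]
where $\sigma$ lists the signs of $x_1,\ldots,x_{j-1}$. If one of these numbers is zero, put $g_j=0$.

If $x$ and $x'$ give the same word, then $\abs{g_j(x,y)-g_j(x',y)} \leq c\norm{x-x'}_\infty$. Otherwise $x_ix_i' \leq 0$ for some $i<j$, and the difference is at most $c(\abs{x_i}+\abs{x_i'})=c\abs{x_i-x_i'}$. So $g$ is a contraction scheme for the maximum norm.

At the fixed point, $x_j$ has the sign of $F(t_\sigma)-\alpha$ as long as the earlier coordinates are nonzero. If $x_j$ is the first zero coordinate, then $t_\sigma$ is an $\alpha$-quantile. If no coordinate is zero, the signs lead to a block $\{z\}$ with $F(z-)<\alpha<F(z)$. This defines the read-out.

(b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a). Only \eqref{EqSign} is used. Say that $F$ has a gap of length $n$ if $z_i$ and $z_{i+n}$ are consecutive atoms of $F$ and $F(z_i)=\alpha$. Then $(F,t)$ is a root pair for every $t \in (z_i,z_{i+n})$, and one functional $a$ represents all these pairs.

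Suppose $n \geq 2$, and put $y=z_{i+\lfloor n/2 \rfloor}$. For $0<\varepsilon<1$, the distributions
\begin{align*}
F^-_\varepsilon &= (1-\varepsilon)F+\varepsilon\big(\alpha\delta_{z_i}+(1-\alpha)\delta_y\big), \\
F^+_\varepsilon &= (1-\varepsilon)F+\varepsilon\big(\alpha\delta_y+(1-\alpha)\delta_{z_{i+n}}\big)
\end{align*}
have gaps of length at least $\lfloor n/2 \rfloor$. They form root pairs with fixed points $t^- \in (z_i,y)$ and $t^+ \in (y,z_{i+n})$, respectively. If all of them had rank at most $\rk F$, Lemma \ref{LemSpan} (b) would give both
\[
aV(x_F,y)=\psi(t^--y)=-\alpha \quad \text{and} \quad aV(x_F,y)=\psi(t^+-y)=1-\alpha.
\]
Hence one of them has larger rank than $F$.

The distribution $\alpha\delta_{z_1}+(1-\alpha)\delta_{z_N}$ has a gap of length $N-1$ and rank at least one. Starting from it, the step can be repeated $\lfloor \log_2(N-1) \rfloor$ times. Thus $k \geq 1+\lfloor \log_2(N-1) \rfloor=\lceil \log_2N \rceil$. \pend

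\begin{example}
Take $Y=\{1,2,3,4\}$ and $\alpha=1/2$. The fixed point is given by
\[
x_1=F(2)-\tfrac12, \qquad x_2=c\,(x_1)_+\big(F(1)-\tfrac12\big)+c\,(x_1)_-\big(F(3)-\tfrac12\big).
\]
For the weights $0.1, 0.2, 0.4, 0.3$ it is $(-0.2,\,0.04c)$. The signs $-,+$ select first the upper half $\{3,4\}$ and then the median $3$. In general, the iteration reaches its fixed point after at most $k$ steps, since $g_j$ depends only on earlier coordinates.
\end{example}

A spectral risk measure has the form $\rho(F)=\int_0^1F^{-1}(u)f(u)\,du$ with a nondecreasing probability density $f$. Expected shortfall is an example.

\begin{corollary}
Let $\rho$ be a spectral risk measure other than the mean. An identification system which determines $\rho$ on a set of $N$ points has dimension at least $\lceil \log_2N \rceil$. On an infinite set $Y \subseteq \R$, no identification system determines $\rho$ or an $\alpha$-quantile.
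\end{corollary}

{\sc Proof.} With $\Phi(v)=\int_v^1f$, one has
\[
\rho(F)=z_1+\sum_{i<N}(z_{i+1}-z_i)\,\Phi(F(z_i)).
\]
The function $\Phi$ is continuous, concave and not affine. Hence there is $\alpha \in (0,1)$ such that $\Phi$ is not affine on any neighborhood of $\alpha$. If $x_F=x_G$, then $\rho$ is constant on the segment from $F$ to $G$, so each concave summand is affine there. Thus $\alpha$ never lies strictly between $F(z_i)$ and $G(z_i)$. This is \eqref{EqSign} for the $\alpha$-quantile, and the proof of Theorem \ref{ThmQuantile} applies. The last statement follows by restriction to finite subsets. \pend

\section{Conclusion}

On bounded ranges, two quantities decide whether an M-quantile is a coordinate of the fixed point of a contraction scheme, and how small the constant can be: the jumps of $\psi'$ and the least slope of the estimating equation at a root. Auxiliary variables can absorb the continuous part of $\psi'$, but not its jumps. This explains why a scalar iteration is optimal for expectiles. Quantiles behave differently: they need one more variable each time the number of possible values doubles.

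The bounds on constants concern contraction schemes. They do not limit the speed of discontinuous methods such as the two-sided iteration of \cite{HHK}. Two questions are not settled here: the best constant in higher dimensions on the whole real line for general $\psi$, and the existence of schemes with non-Lipschitz read-out when $\psi$ is continuously differentiable and some $m_L$ vanishes.

\begin{thebibliography}{99}

\bibitem{AS} C.~Acerbi and B.~Sz\'ekely. General properties of backtestable statistics. SSRN working paper, 2017.

\bibitem{BKMR} F.~Bellini, B.~Klar, A.~M\"uller and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

\bibitem{BT} A.~Ben-Tal and M.~Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. \emph{Mathematical Finance}, 17:449--476, 2007.

\bibitem{BC} J.~Breckling and R.~Chambers. M-quantiles. \emph{Biometrika}, 75:761--771, 1988.

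\bibitem{DSU} A.~Daouia, G.~Stupfler and A.~Usseglio-Carleve. An expectile computation cookbook. \emph{Statistics and Computing}, 34, 2024.

\bibitem{DFZ} T.~Dimitriadis, T.~Fissler and J.~Ziegel. Osband's principle for identification functions. arXiv:2208.07685, 2022.

\bibitem{FF} J.~Finocchiaro and R.~Frongillo. Convex elicitation of continuous properties. \emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem{FZ} T.~Fissler and J.~F.~Ziegel. Higher order elicitability and Osband's principle. \emph{Annals of Statistics}, 44:1680--1707, 2016.

\bibitem{FK} R.~Frongillo and I.~A.~Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108:857--879, 2021.

\bibitem{HHK} T.~K.~L.~Ha, A.~H.~Hamel and D.~Kostner. Computing expectiles via fixed point iterations. arXiv:2509.00408, 2025.

\bibitem{Jia} J.~Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.

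\bibitem{NP} W.~K.~Newey and J.~L.~Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

\bibitem{OR} J.~M.~Ortega and W.~C.~Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.

\end{thebibliography}

\end{document}
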